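# Sup-norm risk bounds, Fisher expansion, and inference for Sinkhorn potentials with small regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2025) argued that estimation in sup-norm needs only an effective sample size logarithmic in the dimension. His argument uses strict diagonal dominance of the information matrix, which fails when that matrix is a Laplacian. We develop a sup-norm theory for an infinite-dimensional problem of this type: entropic optimal transport with regularization $\varepsilon$, estimated from two independent samples of size $n$.

For any continuous cost on compact spaces, we prove a sup-norm Fisher expansion of the empirical Sinkhorn potentials under the condition $\mathbb N\ge C\log p$. Here $\mathbb N$ is an explicit effective sample size and $p$ is a covering number.

We then consider the quadratic cost and Lipschitz densities bounded away from zero on convex bodies in $\mathbb R^d$. Let $v$ equal $1$ for $d\le3$, $\log(1/\varepsilon)$ for $d=4$, and $\varepsilon^{2-d/2}$ for $d\ge5$. If $\varepsilon\le1/2$ and $n\varepsilon^3/v\ge C\log n$, the sup-norm error, modulo constants, is $O(\sqrt{v\log n/n})$. On the cube and for small $\varepsilon$, this rate is minimax up to a factor $\sqrt{\log n}$, and up to a constant when $d\ge5$ and $\varepsilon$ is polynomially small in $n$. The difference of a potential at two fixed points is asymptotically normal if $\varepsilon\to0$ and $n\varepsilon^3/v\gg\log^2n$. The main geometric tool is an entropic version of the Collins–Tong monotonicity formula.

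*AMS Subject Classification:* Primary 62G05, 62E17. Secondary 49Q22.

*Keywords:* Fisher expansion, sup-norm risk, critical dimension, entropic optimal transport.

## 1 Introduction

In the Bradley–Terry–Luce (BTL) model, every score can be estimated from logarithmically many comparisons per item; see [GSZ23]. The paper [Sp25] looks for a general principle behind this fact. It studies coordinate-wise maximization of a perturbed concave function and derives a sup-norm expansion of the maximizer.

The key assumption of [Sp25] is $\rho_1<1$, where $\rho_1$ is the $\ell_\infty$ operator norm of the off-diagonal part of the normalized information matrix. If the information matrix is a Laplacian, this off-diagonal part has eigenvalue one, so $\rho_1\ge1$. (The Euclidean row norm also used in [Sp25] can be small, but it does not bound $\rho_1$, which is a row sum.) For BTL, this case has been treated by electrical and level-set methods [Ch23, HLX26, YM26].

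Entropic optimal transport has the same structure with infinitely many parameters. Let $\hat\mu,\hat\nu$ be the empirical measures of two independent i.i.d. samples of size $n$ from $\mu$ and $\nu$. For a cost $c$ and $\varepsilon>0$, put

$$
L(f,g)=\int f\,d\hat\mu+\int g\,d\hat\nu-\varepsilon\iint e^{\{f(x)+g(y)-c(x,y)\}/\varepsilon}\,\hat\mu(dx)\,\hat\nu(dy).
$$

The empirical and population *Sinkhorn potentials* are

$$
(\tilde f,\tilde g)=\operatorname{argmax}L,\qquad (f^*,g^*)=\operatorname{argmax}\mathbb EL .
$$

Alternating maximization of $L$ is Sinkhorn's algorithm. The potentials are defined up to a constant, so we measure errors by $\operatorname{osc}\phi=\max\phi-\min\phi$.

For fixed $\varepsilon$, root-$n$ rates and limit laws are known [GKRS24, GLN22, RS25]. The difficulty is the dependence on $\varepsilon$, which is small in applications. Integrated errors with constants polynomial in $1/\varepsilon$ are studied in [PN21, St23]. Limit laws for decreasing $\varepsilon$ appear in [Mo24], mainly for the transport of a smooth measure to itself. The closest result is [Be26]. It gives the rate $n^{-1/2}$ in sup-norm, with a constant that is exponential in $1/\varepsilon$ in general and polynomial under an additional stability assumption on the population Sinkhorn map.

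### Contribution of this paper

**Expansion without diagonal dominance.** Theorem 2.1 gives a finite-sample sup-norm expansion for any continuous cost. It is stated in terms of the Markov chain defined by the optimal plan. In place of $1/(1-\rho_1)$, the remainder contains a factor $\Gamma$ that is, up to logarithms, the *square root* of the relaxation time of this chain.

**Rates and inference.** For the quadratic cost and positive Lipschitz densities on convex bodies, Theorem 3.2 yields the following bounds.

| dimension | $\operatorname{osc}(\tilde f-f^*)$ | condition |
|---|---|---|
| $d\le3$ | $\sqrt{\log n/n}$ | $n\varepsilon^3\ge C\log n$ |
| $d=4$ | $\sqrt{\log(1/\varepsilon)\log n/n}$ | $n\varepsilon^3\ge C\log(1/\varepsilon)\log n$ |
| $d\ge5$ | $\varepsilon^{1-d/4}\sqrt{\log n/n}$ | $n\varepsilon^{1+d/2}\ge C\log n$ |

The constants do not depend on $\varepsilon\le1/2$. Thus, for $d\le3$, the bound does not deteriorate at all as $\varepsilon$ decreases within the stated range. We assume no stability of the Sinkhorn map, no regularity of the transport map, and no smoothness of the boundaries. Theorem 3.3 gives a normal approximation, and Theorem 3.5 gives the minimax lower bound.

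**Geometry of the entropic plan.** In the same setting, Theorem 3.1 shows that every conditional density of the plan has height of exact order $\varepsilon^{-d/2}$, also at corners of the domains. It further shows that the chain spreads at the rate of a $d$-dimensional diffusion. The proof adapts Caffarelli's theory of sections [Ca92, CG97] and the monotonicity formula of Collins and Tong [CT25], which concern $\varepsilon=0$.

**Organization of the paper.** Section 2 treats a general cost and Section 3 the quadratic cost. The proofs of Theorems 2.1 and 3.1 are in Appendices A and B.

## 2 Sup-norm bounds for the plug-in estimator

### 2.1 Setup and the information operator

Let $\mathcal X,\mathcal Y$ be compact metric spaces and let $c$ be continuous. Put $k=e^{(f^*+g^*-c)/\varepsilon}$. We use the continuous versions of the potentials that satisfy

$$
\int k(x,y)\,\nu(dy)=1,\qquad \int k(x,y)\,\mu(dx)=1 \tag{2.1}
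$$

for all $x$ and all $y$. For any pair of marginals, these versions exist, inherit the modulus of continuity of $c$, and are unique up to $(f,g)\mapsto(f+a,g-a)$; see [Nu22]. The same convention applies to $(\tilde f,\tilde g)$. The optimal plan is $\pi=k\,\mu\otimes\nu$.

Let $\mathcal Z$ be the disjoint union of the two *sides* $\mathcal X$ and $\mathcal Y$. Put $m=\mu+\nu$ and $\hat m=\hat\mu+\hat\nu$, and write $\|\cdot\|$ for the norm of $L^2(m)$. Extend $k$ symmetrically to $\mathcal Z^2$, with value zero for two points on the same side. Then

$$
P\phi(z)=\int k(z,w)\phi(w)\,m(dw)
$$

is a self-adjoint Markov operator. In the variables $(f,-g)$, the negative Hessian of $\mathbb EL$ at its maximum is the Laplacian $\varepsilon^{-1}(I-P)$.

The chain started at $z$ has density $h_t^z=P^{t-1}k(z,\cdot)$ at time $t\ge1$. This density lives on one side. Let $r_t^z$ be $h_t^z$ minus the indicator of that side, and define

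$$
G_z=\sum_{t\ge1}r_t^z,\qquad \chi_t=\sup_z\|r_t^z\|^2 .
$$

The series converges uniformly because $k$ is bounded below on $\mathcal X\times\mathcal Y$. The Green function $G_z$ has mean zero on each side, and $(I-P)G_z=r_1^z$. Put

$$
\zeta(\phi)=\int\phi\,d(\hat\mu-\mu)-\int\phi\,d(\hat\nu-\nu),\qquad
\xi(z)=\zeta(k(z,\cdot)),\qquad \Psi(z)=\zeta(G_z).
$$

The function $\xi$ plays the role of the score. The solution $\Psi$ of $(I-P)\Psi=\xi$ is the linear term of the expansion.

### 2.2 Concentration and Fisher expansion

The result involves three population quantities:

$$
\kappa=\sup_z\int\max_w\{k(z,w)k(w,z')\}\,m(dz'),\qquad
\sigma^2=\kappa+\sum_{t\ge1}t\chi_t,
$$

$$
\Gamma=1+\sum_{j\ge0}\sqrt{2^j\log(1+\chi_{2^j})}.
$$

Fixing $w$ in the first formula shows that $\kappa\ge\max k\ge1$. The *effective sample size* is

$$
\mathbb N=\frac{n}{\Gamma^2\sigma^2}.
$$

Fix a net of $p$ points in $\mathcal Z$ such that every $z$ has a net point $z'$ on the same side with $\operatorname{osc}\{c(z,\cdot)-c(z',\cdot)\}\le\varepsilon/n$.

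**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $\mathtt x\ge1$ and $\ell=\log p+\mathtt x$, and suppose that $\mathbb N\ge C\ell$. Then, on an event $\Omega(\mathtt x)$ of probability at least $1-e^{-\mathtt x}$,*

$$
\max_{x,y}\bigl|\tilde f(x)+\tilde g(y)-f^*(x)-g^*(y)\bigr|\le C\varepsilon\sigma\sqrt{\ell/n}, \tag{2.2}
$$

$$
\operatorname{osc}_{\mathcal X}(\tilde f-f^*-\varepsilon\Psi)+\operatorname{osc}_{\mathcal Y}(\tilde g-g^*+\varepsilon\Psi)\le C\varepsilon\,\Gamma\sigma^2\ell/n. \tag{2.3}
$$

The right-hand side of (2.3) is smaller than that of (2.2) by the factor $\sqrt{\ell/\mathbb N}$.

**Remark 2.2.** Suppose that the chain has a spectral gap $\lambda$, meaning $\|P\phi\|^2\le(1-\lambda)\|\phi\|^2$ whenever $\phi$ has mean zero on each side. Then $\chi_t\le\kappa(1-\lambda)^{t-1}$, so $\sigma^2\le2\kappa/\lambda^2$ and $\Gamma\le C\lambda^{-1/2}\log(e\kappa)$. The bounds are therefore polynomial in $\kappa$ and $1/\lambda$ for every cost. Sharp rates require the decay of $\chi_t$ at all time scales.

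## 3 Estimation and inference for the quadratic cost

We impose the following condition.

**$(\mathcal Q)$** *The sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ are compact and convex with nonempty interior, $c(x,y)=|x-y|^2/2$, and $0<\varepsilon\le1/2$. On these sets, $\mu$ and $\nu$ have $\Lambda$-Lipschitz densities with values in $[\Lambda^{-1},\Lambda]$.*

In this section and in Appendix B, constants depend only on $d,\mathcal X,\mathcal Y,\Lambda$ unless stated otherwise. This includes the constants hidden in $\lesssim$ and $\asymp$.

### 3.1 The population chain

**Theorem 3.1.** *Assume $(\mathcal Q)$.*

*(a) For every $z\in\mathcal Z$, $\max_wk(z,w)\asymp\varepsilon^{-d/2}$. Also, $\kappa\asymp\varepsilon^{-d/2}$.*

*(b) There is $c_0>0$ such that $\chi_t\lesssim(\varepsilon t)^{-d/2}e^{-c_0\varepsilon t}$ for all $t\ge1$.*

*(c) For each $\delta>0$ there is $\tau_\delta>0$ such that $\|h_t^x-h_t^{x'}\|^2\gtrsim(\varepsilon t)^{-d/2}$ whenever $x,x'\in\mathcal X$, $|x-x'|\ge\delta$, $t$ is even, and $\varepsilon t\le\tau_\delta$.*

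A spectral gap of order $\varepsilon$ is known from [De22, CDV24]. The additional information here is the power $d/2$.

### 3.2 Risk bounds and normal approximation

Define

$$
v=\begin{cases}1,&d\le3,\\ \log(1/\varepsilon),&d=4,\\ \varepsilon^{2-d/2},&d\ge5,\end{cases}
\qquad\qquad \mathbb N_\varepsilon=\frac{n\varepsilon^3}{v}.
$$

**Theorem 3.2.** *Assume $(\mathcal Q)$. Let $\mathtt x\ge1$ and $\ell=\log n+\mathtt x$, and suppose that $\mathbb N_\varepsilon\ge C\ell$ for a sufficiently large constant $C$. Then, with probability at least $1-e^{-\mathtt x}$,*

$$
\operatorname{osc}(\tilde f-f^*)\lesssim\sqrt{\frac{v\ell}{n}},\qquad
\operatorname{osc}(\tilde f-f^*-\varepsilon\Psi)\lesssim\sqrt{\frac vn}\;\frac{\ell}{\sqrt{\mathbb N_\varepsilon}} .
$$

*The same bounds hold for $\tilde g$, with $-\Psi$ in place of $\Psi$.*

*Proof.* Theorem 3.1 gives

$$
\sigma^2\lesssim\varepsilon^{-d/2}\sum_{t\ge1}t^{1-d/2}e^{-c_0\varepsilon t}\lesssim\varepsilon^{-2}v .
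$$

With $\tau_j=2^j\varepsilon$, it also gives

$$
\Gamma\le1+\varepsilon^{-1/2}\sum_j\sqrt{\tau_j\log\bigl(1+C\tau_j^{-d/2}e^{-c_0\tau_j}\bigr)}\lesssim\varepsilon^{-1/2}.
$$

Hence $\mathbb N\gtrsim\mathbb N_\varepsilon$. There is a net with $p\lesssim(n/\varepsilon)^d$, and the assumption forces $\varepsilon^3\gtrsim1/n$. So $\log p\lesssim\ell$, and Theorem 2.1 applies. ∎

**Theorem 3.3.** *Assume $(\mathcal Q)$ and fix $\delta>0$. There is $\varepsilon_\delta>0$ such that the following holds for $\varepsilon\le\varepsilon_\delta$, $n\ge2$, and $x,x'\in\mathcal X$ with $|x-x'|\ge\delta$. Put*

$$
\theta^*=f^*(x)-f^*(x'),\qquad\tilde\theta=\tilde f(x)-\tilde f(x'),\qquad S=\varepsilon\|G_x-G_{x'}\| .
$$

*Then, with constants that also depend on $\delta$, we have $S^2\asymp v$ and*

$$
\sup_t\Bigl|\mathbb P\bigl(\sqrt n\,(\tilde\theta-\theta^*)\le tS\bigr)-\Phi(t)\Bigr|\lesssim\frac{\log n}{\sqrt{\mathbb N_\varepsilon}},
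$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Put $\Delta_t=h_t^x-h_t^{x'}$. The inner product $\langle\Delta_s,\Delta_t\rangle$ vanishes if $s+t$ is odd. Otherwise it equals $\|\Delta_{(s+t)/2}\|^2$, because $P$ is self-adjoint. Therefore

$$
\|G_x-G_{x'}\|^2=\sum_{t\ge1}(2t-1)\|\Delta_t\|^2, \tag{3.1}
$$

and Theorem 3.1(b,c) gives $S^2\asymp v$.

The variable $\varepsilon\{\Psi(x)-\Psi(x')\}$ has variance $S^2/n$. It is a sum of $2n$ independent centered terms, each bounded by $4\varepsilon\sigma^2/n$ by Lemma A.1. Its Berry–Esseen error is thus at most $C\varepsilon\sigma^2/(S\sqrt n)\lesssim\mathbb N_\varepsilon^{-1/2}$. It remains to add the remainder from Theorem 3.2 with $\mathtt x=1+\log n$. If the condition of that theorem fails, the asserted bound is trivial. ∎

For $d\ge5$, the normal approximation needs $n\gg\kappa^{1+2/d}\log^2n$, where $\kappa\asymp\varepsilon^{-d/2}$ is the number of cells that the plan resolves. This is well below the square of the dimension required by the full-dimensional theory discussed in [Sp25].

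A confidence interval does not need an estimate of $S$. One can split both samples into a fixed number of equal batches and apply Student's interval to the batch values of $\tilde\theta$. By Theorem 3.3, its coverage is asymptotically exact when $\varepsilon\to0$ and $\mathbb N_\varepsilon\gg\log^2n$.

The sup-norm bound also controls the entropic map $T=x-\nabla f^*$ and its estimator $\tilde T=x-\nabla\tilde f$ from [PN21].

**Corollary 3.4.** *Under $(\mathcal Q)$, $n\ge2$, and $\mathbb N_\varepsilon\ge C\log n$,*

$$
\mathbb E\int|\tilde T-T|^2\,d\mu\lesssim\frac{v\log n}{n\varepsilon}.
$$

*Proof.* We have $T(x)=\int y\,k(x,y)\,\nu(dy)$, and similarly for $\tilde T$. Take $\mathtt x=1+\log n$ and $\omega=\sigma\sqrt{\log n/n}$. By (2.2), on $\Omega(\mathtt x)$,

$$
|\tilde T-T|\le\Bigl|\int(y-T)\,k\,d\hat\nu\Bigr|+C\omega\int|y-T|\,k\,d\hat\nu .
$$

Put $Q(x)=\int|y-T(x)|^2k\,d\nu=\varepsilon\operatorname{div}T(x)$. The two integrals above have second moments at most $\kappa Q/n$ and $(1+\kappa/n)Q$. The divergence theorem gives $\int Q\,d\mu\lesssim\varepsilon$. So $\Omega(\mathtt x)$ contributes $O(\varepsilon\omega^2)$, and its complement contributes $O(1/n)$. ∎

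### 3.3 A lower bound

**Theorem 3.5.** *Let $\mathcal X=\mathcal Y=[0,1]^d$. There are $\varepsilon_0,c_1>0$, depending only on $d$, such that if $\varepsilon\le\varepsilon_0$ and $n\varepsilon^{1+d/2}\ge\log(1/\varepsilon)$, then every estimator $\check f$ satisfies*

$$
\sup_{\mu,\nu}\ \mathbb P\Bigl(\operatorname{osc}(\check f-f^*)\ge\frac{c_1}{\sqrt n}\max\bigl\{1,\ \varepsilon^{1-d/4}\sqrt{\log(1/\varepsilon)}\bigr\}\Bigr)\ge c_1 .
$$

*The supremum is over the pairs satisfying $(\mathcal Q)$ with $\Lambda=2$.*

*Proof.* Let $f_0$, $k$, $P$ correspond to uniform $\mu$ and $\nu$.

For the first term of the maximum, keep $\mu$ and give $\nu$ the density $1+n^{-1/2}(y_1-1/2)$. Call the new potential $f'$. The integral $\int\nabla f^*d\mu$ is always the difference of the means of $\mu$ and $\nu$. Hence

$$
\operatorname{osc}(f_0-f')\ge\int\frac{\partial(f_0-f')}{\partial x_1}\,dx=\frac1{12\sqrt n}.
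$$

The Kullback–Leibler divergence between the two data laws is at most $1/12$, so Le Cam's two-point bound applies [Ts09].

For the second term, symmetry and uniqueness give $k(x,y)=\rho(x)\rho(y)e^{-|x-y|^2/2\varepsilon}$ for some $\rho>0$. Theorem 3.1(a) at $x=y$ gives $\rho\lesssim\varepsilon^{-d/4}$, and then (2.1) gives $\rho\gtrsim\varepsilon^{-d/4}$. Thus

$$
k(x,y)\asymp\varepsilon^{-d/2}e^{-|x-y|^2/2\varepsilon}. \tag{3.2}
$$

Choose $J\asymp\varepsilon^{-d/4}$ points $z_j\in[1/4,3/4]^d$ at mutual distance at least $\varepsilon^{1/4}$. For a small constant $c_2$, put

$$
b_j(y)=\bigl(1-|y-z_j|/\sqrt\varepsilon\bigr)_+,\qquad \phi_j=\eta\Bigl(b_j-\int b_j\Bigr),\qquad \eta^2=\frac{c_2\log(1/\varepsilon)}{n\varepsilon^{d/2}}\le c_2\varepsilon .
$$

Let $\nu_j$ and $\mu_j$ have densities $1+\phi_j$ and $1+P\phi_j$. By (3.2),

$$
|\nabla P\phi_j(x)|=\varepsilon^{-1}\bigl|\operatorname{Cov}_\pi(\phi_j(Y),Y\mid X=x)\bigr|\lesssim\eta/\sqrt\varepsilon ,
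$$

so these pairs belong to the class. The kernel $k(x,y)/(1+P\phi_j(x))$ satisfies (2.1) for $(\mu_j,\nu_j)$. The corresponding potential is therefore exactly $f_j=f_0-\varepsilon\log(1+P\phi_j)$.

By (3.2), $Pb_j(z_j)\gtrsim1$, while $Pb_l(z_j)\to0$ uniformly over $l\ne j$ as $\varepsilon\to0$. Hence $\operatorname{osc}(f_j-f_l)\gtrsim\varepsilon\eta$. The divergence of the $j$th data law from the uniform one is at most $Cn\eta^2\varepsilon^{d/2}\le\frac14\log J$. Fano's inequality [Ts09] completes the proof. ∎

**Remark 3.6.** The target throughout is the entropic potential, and we do not study its distance from the unregularized one. The condition $\mathbb N_\varepsilon\ge C\log n$ is sufficient; we do not claim that it is necessary.

## A Technical proofs for a general cost

This appendix proves Theorem 2.1. All constants are absolute. Put $\omega=\sigma\sqrt{\ell/n}$. The hypothesis says that $\Gamma\omega$ is smaller than a small constant. Note that $\Gamma\ge1$ and $1/n\le\omega^2$.

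For a function $\phi$ on $\mathcal Z$, write $\partial\phi(x,y)=\phi(x)-\phi(y)$ and

$$
[\phi]=\int\Bigl(\int k(z,w)^2\{\phi(z)-\phi(w)\}^2\,m(dw)\Bigr)^{1/2}m(dz).
$$

### A.1 The Green function

Bounding a nonlinear remainder by the $L^1$ norm of an electrical flow is the idea used for BTL in [Ch23, HLX26]. We estimate this norm through entropy increments, following [BDKY15].

**Lemma A.1.** *For every $z$, the function $G=G_z$ satisfies*

$$
\|G\|_\infty\le2\sigma^2,\qquad\|G\|^2\le2\sigma^2,\qquad\int|\partial G|\,d\pi\lesssim\Gamma,\qquad[G]\lesssim\sqrt\kappa\,\Gamma .
$$

*Proof.* We have $|r_1^z|\le\kappa$ and $r_{i+j}^z(w)=\langle r_i^z,r_j^w\rangle$. Since $\chi_t$ is nonincreasing, $|r_t^z|\le\chi_{\lfloor t/2\rfloor}$ for $t\ge2$. This gives the first bound. The second follows from $\|G\|^2=\sum_t(2t-1)\|r_t^z\|^2$, which is proved as (3.1).

Call $\int k(z',\cdot)\lambda(dz')$ a *mixture* if $\lambda$ is a probability measure. Each $h_t=h_t^z$ is a mixture, and so is the indicator of a side. Let $h$ be a sum of at most two mixtures, and put $J(h)=\int(\partial\sqrt h)^2d\pi$. By the definition of $\kappa$,

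$$
\int\max_w\bigl[k(z',w)\{h(z')+h(w)\}\bigr]\,m(dz')\le4\kappa .
$$

The inequality $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$ and Cauchy–Schwarz now give

$$
\int|\partial h|\,d\pi\le2\sqrt{J(h)},\qquad[h]\le4\sqrt{\kappa J(h)}. \tag{A.1}
$$

Write

$$
2G=r_1^z+\sum_{t\ge1}(h_t+h_{t+1}-1).
$$

Here $r_1^z$ is the difference of two mixtures, each with $J=1$.

Let $H_t=\int h_t\log h_t\,dm$, so that $0\le H_t\le\log(1+\chi_t)$. Suppose that $h_t$ lives on $\mathcal X$; the other case is symmetric. Then $J(h_t+h_{t+1})$ is the squared Hellinger distance between the probability measures $h_t(x)\pi$ and $h_{t+1}(y)\pi$. It is at most their Kullback–Leibler divergence, which equals $H_t-H_{t+1}$. By Cauchy–Schwarz on dyadic blocks,

$$
\sum_t\sqrt{H_t-H_{t+1}}\le\sum_j\sqrt{2^jH_{2^j}}\le\Gamma .
$$

Summing (A.1) proves the last two bounds. ∎

### A.2 The random event

We use the Bernstein–Yurinskii inequality [Yu76]. Let $\bar U$ be the average of $n$ i.i.d. copies of a random element $U$ of a separable Banach space, with $\|U\|\le b$ and $\mathbb E\|U\|^2\le V$. Then, with probability at least $1-e^{-t}$,

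$$
\|\bar U-\mathbb EU\|\le\mathbb E\|\bar U-\mathbb EU\|+C\sqrt{Vt/n}+Cbt/n. \tag{A.2}
$$

In a Hilbert space, the expectation on the right is at most $\sqrt{V/n}$. For a nonnegative scalar $U$ and $t\ge1$, (A.2) implies

$$
\bar U\le2\,\mathbb EU+Cbt/n. \tag{A.3}
$$

For $s\in[0,1]$, put $\mu_s=\mu+s(\hat\mu-\mu)$, and define $\nu_s$ and $m_s$ in the same way. Also put

$$
e_z(w)=\int k(w,w')\{G_z(w)-G_z(w')\}\,(\hat m-m)(dw').
$$

**Lemma A.2.** *With probability at least $1-e^{-\mathtt x}$, we have $\|\xi\|_\infty\lesssim\omega$ and, for all net points $z$ and all $s\in[0,1]$,*

$$
|\Psi(z)|\lesssim\omega,\qquad\int|e_z|\,dm_s\lesssim\Gamma\omega,
$$

$$
\Bigl|\int e_z\,d(\hat\mu-\mu)\Bigr|\lesssim\omega^2,\qquad\iint|\partial G_z|\,k\,d\mu_s\,d\nu_s\lesssim\Gamma .
$$

*Proof.* We apply (A.2) or (A.3) with $t=5\ell$, fewer than twenty times per net point. A union bound then gives the stated probability.

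For a net point $z$, the bounds on $\xi(z)$ and $\Psi(z)$ follow from $k\le\kappa$ and Lemma A.1. If $z'$ is the net point assigned to an arbitrary $z$, then (2.1) gives

$$
e^{-1/n}k(z',\cdot)\le k(z,\cdot)\le e^{1/n}k(z',\cdot). \tag{A.4}
$$

This extends the bound on $\xi$ to all $z$. In particular,

$$
\max_x\int k(x,\cdot)\,d\hat\nu\le2,\qquad\max_y\int k(\cdot,y)\,d\hat\mu\le2 . \tag{A.5}
$$

Each of these two events involves only one sample.

Fix a net point and drop the index $z$. On $\mathcal X$, the function $e$ is the centered average of the functions $U(y)=k(\cdot,y)\,\partial G(\cdot,y)$ over the second sample. Put $\gamma(y)^2=\int(\partial G)^2k\,d\mu$. Then

$$
\|U(y)\|_{L^1(\mu)}\le\gamma(y),\qquad\|U(y)\|_{L^2(\mu)}\le\sqrt\kappa\,\gamma(y),\qquad\gamma\le4\sigma^2,\qquad\int\gamma^2d\nu\le4\sigma^2 .
$$

Moreover, $\mathbb E\|e\|_{L^1(\mu)}\le[G]/\sqrt n\lesssim\Gamma\omega$. Hence (A.2) gives

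$$
\|e\|_{L^1(\mu)}\lesssim\Gamma\omega,\qquad\|e\|_{L^2(\mu)}\lesssim\sqrt\kappa\,\omega .
$$

Now condition on the second sample. By (A.5), $|e|\le12\sigma^2$ on $\mathcal X$. So (A.3) gives $\int|e|\,d\hat\mu\lesssim\Gamma\omega$, and (A.2) gives $|\int e\,d(\hat\mu-\mu)|\lesssim\omega^2$. The $L^1$ bounds on $\mathcal Y$ are symmetric.

Finally, the integral of $|\partial G|k$ against $\mu\otimes\nu$ is $O(\Gamma)$ by Lemma A.1. By (A.3) with $b=4\sigma^2$, the same holds against $\mu\otimes\hat\nu$ and $\hat\mu\otimes\nu$. A conditional use of (A.3), with $b=8\sigma^2$ by (A.5), covers $\hat\mu\otimes\hat\nu$. The measure $\mu_s\otimes\nu_s$ is a convex combination of these four. ∎

### A.3 Proof of Theorem 2.1

Let $\Omega(\mathtt x)$ be the event of Lemma A.2, and work on it. Let $(f_s,g_s)$ be the potentials of $(\mu_s,\nu_s)$. Define

$$
u=(f_s-f^*)/\varepsilon\ \text{ on }\mathcal X,\qquad u=-(g_s-g^*)/\varepsilon\ \text{ on }\mathcal Y,
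$$

normalized to vanish at a fixed point of $\mathcal Y$. Put $M=M_s=\max|\partial u|$. Then $\|u\|_\infty\le2M$ and $M_0=0$. Equicontinuity and uniqueness of the potentials imply that $M_s$ is continuous in $s$.

Suppose that $M\le1$. Write $e^{\partial u}=1+\partial u+R$, where $|R|\le M^2$. Introduce the operator

$$
\mathcal L_s\phi(z)=\int k(z,w)\{\phi(z)-\phi(w)\}\,m_s(dw),
$$

which is symmetric with respect to $m_s$. Equations (2.1) for $(\mu_s,\nu_s)$ and the kernel $ke^{\partial u}$ read

$$
\mathcal L_su(x)=s\xi(x)-\int kR\,d\nu_s,\qquad \mathcal L_su(y)=s\xi(y)+\int kR\,d\mu_s . \tag{A.6}
$$

The two remainders have opposite signs. When we test against $G=G_z$, only the differences $\partial G$ therefore multiply $R$:

$$
\int u\,\mathcal L_sG\,dm_s=s\int G\xi\,dm_s-\iint\partial G\,R\,k\,d\mu_s\,d\nu_s . \tag{A.7}
$$

Let $z$ be a net point. By Lemma A.2, the last term of (A.7) is $O(\Gamma M^2)$.

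*The first term on the right.* We have $\int G\xi\,dm=\zeta(PG)=\Psi(z)-\xi(z)$. Also,

$$
\int G\xi\,d(\hat m-m)=-\int e_z\,d(\hat\mu-\mu)=O(\omega^2).
$$

*The left side.* We have $\mathcal L_sG=r_1^z+se_z$, and the part $se_z$ contributes $O(M\Gamma\omega)$. Let $\bar u$ be the $m_s$-mean of $u$ over the side oppos to $z$. By (A.6) at the point $z$,

$$
\int u\,r_1^z\,dm_s=u(z)\int k(z,\cdot)\,dm_s-\mathcal L_su(z)-\bar u=u(z)-s\xi(z)-\bar u+O(M\omega+M^2).
$$

Substituting these expressions into (A.7) gives

$$
|u(z)-\bar u-s\Psi(z)|\lesssim\Gamma(\omega^2+M^2). \tag{A.8}
$$

Next we extend (A.8) from the net to an arbitrary $z$ with net point $z'$. The defining property of the net gives $|u(z)-u(z')|\le2/n$. Put $\Delta=k(z,\cdot)-k(z',\cdot)$. Then $G_z(w)-G_{z'}(w)=\Delta(w)+\int G_w\Delta\,dm$. By (A.4) and Lemma A.1, this is $O(\sigma^2/n)$, so $|\Psi(z)-\Psi(z')|\lesssim\omega^2$. Hence (A.8) and $|\Psi|\lesssim\omega$ hold everywhere.

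For any $x,y$, the first marginal equation gives

$$
\partial u(x,y)=-\log\int k(x,y')\,e^{u(y)-u(y')}\,\nu_s(dy').
$$

Thus $M\le\operatorname{osc}_{\mathcal Y}u+2\|\xi\|_\infty$. Together with (A.8), this proves

$$
M_s\le1\quad\Longrightarrow\quad M_s\le C_1\omega+C_1\Gamma M_s^2 ,
$$

where we may take $C_1\ge1$. If $4C_1^2\Gamma\omega<1$, the value $M_s=2C_1\omega$ is impossible. By continuity, $M_1\le2C_1\omega$, which is (2.2). Then (A.8) at $s=1$ gives (2.3). ∎

## B Technical proofs for the quadratic cost

This appendix proves Theorem 3.1. Expectations refer to $(X,Y)\sim\pi$, and $|A|$ denotes the volume of a set $A$. Put $\bar k(z)=\max_wk(z,w)$. Every statement also holds with the two sides exchanged.

### B.1 Sections

To *center at* $(x_0,y_0)$ means to translate $\mathcal X$ and $\mathcal Y$ so that $x_0=0$ and $y_0=0$. With $k_0=k(0,0)$, we then have

$$
k(x,y)=k_0\,e^{\{x\cdot y-\varphi(x)-\psi(y)\}/\varepsilon},\qquad
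e^{\varphi(x)/\varepsilon}=\int e^{x\cdot y/\varepsilon}k(0,y)\,\nu(dy), \tag{B.1}
$$

and the symmetric formula for $\psi$. So $\varphi$ is smooth and convex, $\varphi(0)=0$, and

$$
\nabla\varphi(x)=\mathbb E(Y\mid x),\qquad\nabla^2\varphi(x)=\varepsilon^{-1}\operatorname{Cov}(Y\mid x).
$$

In particular, $|\varphi|\lesssim1$. Also, $\min\varphi=\varepsilon\log\{k_0/\bar k(y_0)\}$ and $\min\psi=\varepsilon\log\{k_0/\bar k(x_0)\}$.

The *sections* are

$$
A_\tau=\{x\in\mathcal X:\varphi(x)\le\tau\},\qquad B_\tau=\{y\in\mathcal Y:\psi(y)\le\tau\}.
$$

Convexity gives $A_{j\tau}\subset jA_\tau$ for $j\ge1$. The same dilation about a minimizer of $\varphi$ gives

$$
\int_{\mathcal X}e^{-(\varphi-\min\varphi)/\tau}dx\asymp\bigl|\{\varphi\le\min\varphi+\tau\}\bigr| . \tag{B.2}
$$

For $\tau=\varepsilon$, both sides are of order $1/\bar k(y_0)$, by (2.1).

**Lemma B.1.** *Center at any pair. Suppose that $\tau\ge\varepsilon$ and $\varphi\ge-\tau$ on $\mathcal X$. Then*

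$$
\text{(i) }\ \psi\ge-C\tau,\qquad\text{(ii) }\ |A_\tau|\asymp|B_\tau|,\qquad\text{(iii) }\ |x\cdot y|\le C\tau\ \text{ on }A_\tau\times B_\tau .
$$

*Proof.* Since $\psi(y/2)\le\psi(y)/2$, we have $\int e^{-\psi/2\varepsilon}dy\le2^d\int e^{-\psi/\varepsilon}dy$. Hence $\pi(\psi>t\mid X=0)\lesssim e^{-t/2\varepsilon}$.

Let $x\in\frac12A_\tau$. The likelihood ratio of $\pi(\cdot\mid x)$ to $\pi(\cdot\mid0)$ has second moment $e^{\{\varphi(2x)-2\varphi(x)\}/\varepsilon}\le e^{3\tau/\varepsilon}$ under $\pi(\cdot\mid 0)$. By Cauchy–Schwarz, $\pi(\psi>C_1\tau\mid x)\le1/4$ for a large constant $C_1$. Also $\mathbb E(e^{-x\cdot Y/\varepsilon}\mid x)=e^{-\varphi(x)/\varepsilon}\le e^{\tau/\varepsilon}$, so $\pi(x\cdot Y<-3\tau\mid x)\le1/4$. With $A=A_\tau$ and $B=B_{C_1\tau}$, it follows that

$$
\pi\{(x,y)\in A\times B:\ x\cdot y\ge-3\tau\}\gtrsim|A|. \tag{B.3}
$$

In particular, $|A_\tau|\lesssim|B|\lesssim|B_\tau|$.

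(i) Put $t=-\min\psi$. By (B.2) and dilation about a minimizer of $\psi$,

$$
\frac1{\bar k(y_0)}\lesssim|A_\tau|\lesssim|B_\tau|\lesssim\Bigl(\frac{\tau+t}\varepsilon\Bigr)^d\frac1{\bar k(x_0)} .
$$

Hence $e^{(t-\tau)/\varepsilon}\le\bar k(x_0)/\bar k(y_0)\lesssim e^{(\tau+t)/2\varepsilon}$, which gives $t\lesssim\tau$.

(ii) By (i), the volume comparison can be repeated with the sides exchanged, at level $C\tau$.

(iii) Shrink $A$ and $B$ about their barycenters by the factor $1-\eta$. This removes at most a fraction $d\eta$ of each volume. By (ii) and (B.3), for a small constant $\eta$ the shrunken sets contain points $x_1,y_1$ with $x_1\cdot y_1\ge-3\tau$.

A nonnegative affine function on a convex body is at most $d+1$ times its value at the barycenter. On $A$ it is therefore at most $(d+1)/\eta$ times its value at $x_1$, and similarly on $B$. Let $t'=\max_{A\times B}x\cdot y\ge0$. Applying this bound to $t'-x\cdot y$ in each variable gives

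$$
0\le t'-x\cdot y\lesssim t'+\tau\quad\text{on }A\times B. \tag{B.4}
$$

It remains to show that $t'\lesssim\tau$. Assume $t'\ge\tau$, and let $(x_2,y_2)$ attain the maximum. By (B.4), $x_2\cdot y\ge t'/2$ on a copy of $B$ shrunk about $y_2$ by a constant factor. So (B.1) gives

$$
e^{\tau/\varepsilon}\ge e^{\varphi(x_2)/\varepsilon}\gtrsim k_0|B|\,e^{(t'/2-C_1\tau)/\varepsilon}.
$$

Since $k_0|B|\gtrsim k_0/\bar k(y_0)\ge e^{-\tau/\varepsilon}$, we obtain $t'\lesssim\tau$. ∎

Call $(x_0,y_0)$ *matched* if $k(x_0,y_0)$ equals $\bar k(x_0)$ or $\bar k(y_0)$. Every point belongs to a matched pair. For such a pair, Lemma B.1 gives $\varphi,\psi\ge-C\varepsilon$, and its conclusions (ii) and (iii) hold for all $\tau\ge\varepsilon$.

**Lemma B.2.** *There is $a>0$ such that, for every matched pair and $\tau\ge\varepsilon$, the sets $A_\tau$ and $B_\tau$ have diameter $O(\tau^a)$.*

*Proof.* Fix $x\in\mathcal X$ and put $b=\varphi(x)-2\varphi(x/2)\ge0$. Let $y_1$ maximize $k(x/2,\cdot)$. This pair is matched, so $k(x/2,y_1)\gtrsim\bar k(y_1)$. By (B.1),

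$$
k(0,y_1)\,k(x,y_1)=k(x/2,y_1)^2e^{-b/\varepsilon}.
$$

Both factors on the left are at most $\bar k(y_1)$. Hence both are at least a constant times $\bar k(y_1)e^{-b/\varepsilon}$. Moreover, $k(0,y_1)\lesssim k(0,0)$, because the original pair is matched.

We can therefore apply Lemma B.1(iii) centered at $(0,y_1)$, at level $b+C\varepsilon$, to the points $x\in\mathcal X$ and $0\in\mathcal Y$. This gives $|x\cdot y_1|\lesssim b+\varepsilon$. On the other hand, $k(x/2,y_1)\gtrsim k(0,y_1)$ means that $\varphi(x/2)\le x\cdot y_1/2+C\varepsilon$. Thus $\varphi(x/2)\le C(b+\varepsilon)$, that is,

$$
\varphi(x/2)\le q\{\varphi(x)+\varepsilon\},\qquad q=\frac C{1+2C}<\frac12 .
$$

Iteration gives $\varphi(2^{-j}x)\le Cq^j+\varepsilon$.

We may assume $\tau\le1$. Take the least $j\ge0$ with $q^j\le\tau$. Then $2^{-j}\mathcal X\subset A_{C\tau}$. By Lemma B.1(iii), $|x\cdot y|\lesssim2^j\tau\lesssim\tau^a$ for all $x\in\mathcal X$ and $y\in B_\tau$, where $a=1-\log2/\log(1/q)>0$. Since $\mathcal X$ contains a ball, $|y|\lesssim\tau^a$. The bound for $A_\tau$ is symmetric. ∎

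### B.2 A monotonicity formula

Center at a matched pair and put

$$
F=X\cdot Y,\qquad\alpha(x)=\mathbb E(F\mid x)=x\cdot\nabla\varphi(x),\qquad\beta(y)=\mathbb E(F\mid y)=y\cdot\nabla\psi(y).
$$

Let $H(x,y)\ge0$ be Lipschitz in $x$, and let $\rho$ be the density of $\mu$. Since $\mathcal X$ is convex and contains the origin, the vector field $x\,Hk\rho$ has nonnegative flux through the boundary of $\mathcal X$. Also, $x\cdot\nabla_xk=k\,(F-\alpha)/\varepsilon$. The divergence theorem gives, for every $y$,

$$
\mathbb E\Bigl\{(d+C|X|)H+X\cdot\nabla_xH+\frac{F-\alpha(X)}\varepsilon H\ \Big|\ Y=y\Bigr\}\ge0 . \tag{B.5}
$$

The inequality (B.9) below is the entropic counterpart of the formula in [CT25].

**Proposition B.3.** *For every matched pair and $\varepsilon\le\tau\le1$, we have $|A_\tau|\asymp|B_\tau|\asymp\tau^{d/2}$.*

*Proof.* By Lemma B.1(iii), $B_\tau$ lies in $C\tau$ times the polar of the convex hull of $A_\tau\cup(-A_\tau)$. The Blaschke–Santaló inequality bounds the product of the volumes of a symmetric convex body and its polar by a constant. Hence $|A_\tau||B_\tau|\lesssim\tau^d$, and Lemma B.1(ii) gives the upper bound.

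For the lower bound, consider $V(\tau)=\mathbb Ee^{-F/\tau}$. By Jensen's inequality, (B.1), and convexity,

$$
e^{-\alpha(x)/\tau}\le\mathbb E(e^{-F/\tau}\mid x)=e^{\{\varphi((1-\varepsilon/\tau)x)-\varphi(x)\}/\varepsilon}\le e^{-\varphi(x)/\tau}. \tag{B.6}
$$

On $\frac12A_\tau$ we have $\alpha(x)\le\varphi(2x)-\varphi(x)\lesssim\tau$. Therefore $V(\tau)\asymp|A_\tau|$ for all $\tau\ge\varepsilon$.

Let $2\varepsilon\le\tau\le1$. Put $Z=F/\tau$, and let $\mathbb E_\tau$ denote expectation under $e^{-Z}\pi/V(\tau)$. Then

$$
\frac{\tau V'(\tau)}{V(\tau)}=\mathbb E_\tau Z,\qquad
\mathbb E_\tau Z^2\lesssim\frac{V(2\tau)+V(\tau/2)}{V(\tau)}\lesssim1,\qquad
\mathbb E_\tau(|X|+|Y|)\lesssim\tau^a . \tag{B.7}
$$

The last bound follows from (B.6), Lemma B.2, and $A_{j\tau}\subset jA_\tau$.

Define

$$
U=\frac{F-\alpha(X)}\tau,\qquad W=\frac{F-\beta(Y)}\tau,\qquad\eta=(\varepsilon/\tau)^{1/4},
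$$

$$
\vartheta(t)=(1-\eta)\max\{-\eta,\min(t,\eta)\}.
$$

Apply (B.5) with $H=e^{-Z}\{1-\vartheta(W)\}$. Almost everywhere,

$$
X\cdot\nabla_xH=-Ze^{-Z}\{1-\vartheta(W)+\vartheta'(W)\}.
$$

Moreover, $\mathbb E(e^{-Z}e^UU)=\mathbb E(e^{-\alpha(X)/\tau}U)=0$, since $\mathbb E(U\mid X)=0$. Using this identity and (B.7), we obtain

$$
\mathbb E_\tau\bigl[Z\{1-\vartheta(W)+\vartheta'(W)\}\bigr]+\eta^{-4}\,\mathbb E_\tau\bigl[U(e^U-1)+U\vartheta(W)\bigr]\le d+C\eta+C\tau^a . \tag{B.8}
$$

Exchanging the sides gives the same inequality with $U$ and $W$ interchanged. We add the two inequalities and bound the integrands pointwise.

Put $\varrho(t)=|t|\min(|t|,\eta)$. Then $t(e^t-1)\ge(1-\eta/2)\varrho(t)$. By the rearrangement inequality,

$$
|U\vartheta(W)|+|W\vartheta(U)|\le(1-\eta)\{\varrho(U)+\varrho(W)\}.
$$

So the two terms carrying the factor $\eta^{-4}$ add up to at least

$$
\frac{\varrho(U)+\varrho(W)}{2\eta^3}\ge\frac{\mathbf 1\{|U|\ge\eta\}+\mathbf 1\{|W|\ge\eta\}}{2\eta}.
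$$

For the first term of (B.8),

$$
\begin{aligned}
Z\{1-\vartheta(W)+\vartheta'(W)\}&\ge2Z-2\eta|Z|-|Z|\,\mathbf 1\{|W|\ge\eta\}\\
&\ge2Z-2\eta|Z|-\frac\eta2Z^2-\frac{\mathbf 1\{|W|\ge\eta\}}{2\eta}.
\end{aligned}
$$

The indicators cancel in the sum. By (B.7), what remains is

$$
\frac{\tau V'(\tau)}{V(\tau)}\le\frac d2+C\Bigl(\frac\varepsilon\tau\Bigr)^{1/4}+C\tau^a . \tag{B.9}
$$

Both error terms have bounded integrals against $d\tau/\tau$ on $[2\varepsilon,1]$. Since $V(1)\gtrsim1$, integration gives $V(\tau)\gtrsim\tau^{d/2}$ on this interval. The range $\varepsilon\le\tau\le2\varepsilon$ follows from $A_{2\varepsilon}\subset2A_\varepsilon$. ∎

### B.3 Proof of Theorem 3.1

**(a)** Proposition B.3 and (B.2) at $\tau=\varepsilon$ give $\bar k(z)\asymp\varepsilon^{-d/2}$ for every $z$.

Choose a constant $C_2$ such that

$$
D(x,y)=\varepsilon\log\{C_2\,\varepsilon^{-d/2}/k(x,y)\}\ge\varepsilon
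$$

everywhere. Then $D\lesssim\varepsilon$ on matched pairs, and $D\lesssim1$ everywhere. For $\varepsilon\le\tau\le1$, put $q_\tau=\tau^{-d/2}e^{-D/\tau}$. Proposition B.3 and (B.2) give

$$
q_\tau\le\tau^{-d/2},\qquad\int_{\mathcal X}q_\tau(x,y)\,dx\asymp1,\qquad\int_{\mathcal Y}q_\tau(x,y)\,dy\asymp1 . \tag{B.10}
$$

To bound $\kappa$, fix $x'$ and a point $y'$ matched with it. For any $x,y$,

$$
D(x,y')=D(x,y)+D(x',y')-D(x',y)-(x-x')\cdot(y'-y).
$$

Apply Lemma B.1(iii) centered at $(x',y)$, at level $D(x,y)+D(x',y')+D(x',y)$. It yields $D(x,y')\lesssim D(x,y)+D(x',y)$. Consequently,

$$
\max_yk(x',y)k(x,y)\lesssim\varepsilon^{-d}e^{-D(x,y')/(C\varepsilon)} .
$$

The integral of the right side in $x$ is $O(\varepsilon^{-d/2})$. With the symmetric bound and $\kappa\ge\max k$, this proves (a).

**(b)** We use the Brascamp–Lieb inequality [BL76]. For a density proportional to $e^{-\mathcal U}$ on a convex body, with $\mathcal U$ smooth and $\nabla^2\mathcal U$ positive definite,

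$$
\operatorname{Var}w\le\mathbb E\,\nabla w^\top(\nabla^2\mathcal U)^{-1}\nabla w .
$$

Its use for the stability of transport potentials is due to [DM23]. Here we apply it at every scale $\tau$, and then follow the iteration of [Na58].

Fix $z$ and put $a_t=\|h_t^z\|^2$. Suppose that $h=h_t^z$ lives on $\mathcal Y$. Put $w=Ph$ and $Q(x)=\operatorname{Var}(h(Y)\mid x)$. Then

$$
\int Q\,d\mu=a_t-a_{t+1},\qquad\nabla w(x)=\varepsilon^{-1}\operatorname{Cov}(h(Y),Y\mid x).
$$

For fixed $y$, the function $-\log q_\tau(\cdot,y)$ has Hessian $\operatorname{Cov}(Y\mid x)/(\varepsilon\tau)$. The Brascamp–Lieb and Cauchy–Schwarz inequalities give

$$
\int w^2q_\tau\,dx-\frac{(\int wq_\tau\,dx)^2}{\int q_\tau\,dx}\le\frac\tau\varepsilon\int Q\,q_\tau\,dx . \tag{B.11}
$$

Integrate over $y$, using (B.10), $w\ge0$, and $\int w\,d\mu=1$. For all $\tau\in[\varepsilon,1]$, we get

$$
a_{t+1}\le C\frac\tau\varepsilon(a_t-a_{t+1})+b_\tau,\qquad b_\tau=C\tau^{-d/2}. \tag{B.12}
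$$

By (a), we may enlarge $C$ so that $a_1\le b_\varepsilon$.

The sequence $a_t$ is nonincreasing. By (B.12), its excess over $b_\tau$ shrinks at each step by the factor $(1+\varepsilon/(C\tau))^{-1}$. Passing from $a_t\le2b_{\tau/2}$ to $a_t\le2b_\tau$ therefore takes $O(\tau/\varepsilon)$ steps. Taking $\tau=2\varepsilon,4\varepsilon,\dots$ gives

$$
a_t\lesssim(\varepsilon t)^{-d/2},\qquad1\le t\le1/\varepsilon .
$$

For larger $t$, use (B.11) with $\tau=1$. Since $q_1\asymp1$, it gives $a_{t+1}-1\lesssim\varepsilon^{-1}(a_t-a_{t+1})$. Thus $\|r_t^z\|^2=a_t-1$ decays geometrically, at a rate of order $\varepsilon$. The two bounds together prove (b).

**(c)** Center at a matched pair containing $x$. Inequality (B.5) with $H=1$, and its symmetric version, give

$$
\mathbb E\{\alpha(X)\mid Y\}\le\beta(Y)+C\varepsilon,\qquad\mathbb E\{\beta(Y)\mid X\}\le\alpha(X)+C\varepsilon
$$

for every value of the conditioning variable. Since $\alpha(0)=0$, induction yields $\int\alpha\,h_t^x\,d\mu\lesssim\varepsilon t$ for even $t$.

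Convexity gives $\alpha\ge\varphi\ge-C\varepsilon$. By Markov's inequality, $h_t^x$ puts mass at least $3/4$ on the section $A=A_{C\varepsilon t}$. This section contains $x$, has volume $O((\varepsilon t)^{d/2})$, and has diameter $O((\varepsilon t)^a)$. The same holds for $x'$.

If $\tau_\delta$ is small enough, the two sections are disjoint. Then $\int_A(h_t^x-h_t^{x'})\,d\mu\ge1/2$, and Cauchy–Schwarz gives

$$
\|h_t^x-h_t^{x'}\|^2\ge\frac1{4\mu(A)}\gtrsim(\varepsilon t)^{-d/2}.\qquad∎
$$
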